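\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Cr}[Tm]{Corollary}
\newtheorem{re}[Tm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Redundant preconditioning, the sparse approximation property and quotients of $L^1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The noise amplification of a measurement matrix $A$ with $\|A\|_{1\to1}=1$ is the least constant $\chi$ such that
$$\dist_1(x,N(A))\le \chi\,\|Ax\|_1\quad\text{for all }x,$$
where $N(A)$ is the null space. If the rows of $A$ are independent, then $\chi$ is the least $\ell^1$ norm of a generalized inverse. Sun asked how small preconditioning can make that norm. Under the $\ell^2$ sparse approximation property of order $s$, with at most $n/2$ rows, it is always at least of order $\sqrt s$. We show that linearly dependent rows remove this obstruction almost completely. We construct matrices with $\eta n$ rows that recover all signals of sparsity proportional to $n$ and have $\chi=n^{o(1)}$, although every matrix with independent rows and the same null space has $\chi\ge n^{1/2-o(1)}$. For Euclidean null spaces of proportional dimension, $\chi$ is at least of order $\log n$. For null spaces of small but unbounded dimension it can be an absolute constant. As a consequence, the quotient of $L^1$ by the span of the Rademacher functions is isomorphic to a subspace of $L^1$. It had been suggested that no infinite-dimensional reflexive subspace has this property.
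\end{abstract}

\section{Introduction}

Let $A$ be a real $m\times n$ matrix with null space $N(A)$. We study the recovery of a compressible signal $x\in\RR^n$ from the data $z=Ax+e$ by the program
\begin{equation}\label{bp}
\min\|y\|_1\quad\text{subject to}\quad\|Ay-z\|_1\le\epsilon .
\end{equation}
Let $x_s$ be a best $s$-sparse approximation of $x$, and put $\sigma_s(x)=\|x-x_s\|_1$. Following Sun \cite{sun}, we say that $A$ has the {\em sparse approximation property of order $s$ and exponent $r$} if
\begin{equation}\label{sap}
\|x_s\|_r\le D\|Ax\|_1+\beta s^{1/r-1}\sigma_s(x)\quad\text{for all }x\in\RR^n .
\end{equation}
This property is also known as the robust null space property \cite{fr}. When $\beta<1$ and $\|e\|_1\le\epsilon$, it guarantees that \eqref{bp} recovers $x$ stably.

Sun proved that the null space property implies \eqref{sap} with $r=1$ and with $D$ controlled by the least norm of a generalized inverse of $A$. At the end of \cite[Section II]{sun} he asked for preconditioners that keep this norm small. The question needs a normalization. We write $\|\cdot\|$ for the $\ell^1\to\ell^1$ operator norm and put
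$$\lambda(A)=\|A\|\inf\{\|R\|:\ ARA=A\}.$$
Sun's argument does not use the linearity of $R$. It only needs every vector $Ax$ to have a small preimage. We therefore define the {\em noise amplification}
\begin{equation}\label{chi}
\chi(A)=\|A\|\sup_{x\notin N(A)}\frac{\dist_1(x,N(A))}{\|Ax\|_1},
\end{equation}
where $\dist_1$ is the distance in $\ell^1$.

We always have $1\le\chi(A)\le\lambda(A)$. If the rows of $A$ are independent, then $\chi(A)=\lambda(A)$, since we may take the columns of $R$ to be least preimages of the unit vectors. The number $\chi(A)$ is the distortion with which $A$ embeds the quotient $\ell^1_n/N(A)$ into $\ell^1_m$. It is also, up to a constant factor, the sensitivity of \eqref{bp} to noise whose level is not known (Theorem \ref{blind.tm}).

For square preconditioners, the answer to Sun's question is negative whenever $r>1$ and $m\le n/2$, by a trace argument (Theorem \ref{linear.tm}). Our first main result shows that tall preconditioners, which create linearly dependent measurements, behave very differently.

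\begin{Tm}\label{main.tm}
Let $1<r<2$, $0<\eta\le1/2$ and $0<\beta<1$. There are constants $\alpha,C>0$ such that the following holds for all large $n$, with
$$L=\exp\big(C\sqrt{\log n\,\log\log n}\,\big).$$
There is an $m\times n$ matrix $A$ with $m\le\eta n$, $\|A\|=1$, and at most $L$ nonzero entries in each row and column, such that:
\begin{itemize}
\item[(i)] $\chi(A)\le L$.
\item[(ii)] $A$ satisfies \eqref{sap}, with the given $\beta$ and $D=2L$, for exponent $r$ and every order $s\le\alpha n$. The same holds for exponent $2$ and every order $s\le n/L$.
\item[(iii)] Every matrix $B$ with $N(B)=N(A)$ has $\lambda(B)\ge\sqrt n/L$. In particular, $\chi(B)\ge\sqrt n/L$ if the rows of $B$ are independent.
\end{itemize}
\end{Tm}

In the language of coding theory, $N(A)$ is a real code of rate at least $1-\eta$ and constant relative distance. It is testable with $n^{o(1)}$ queries, and both its distance and its soundness are measured in $\ell^1$.

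For exponent $2$ and proportional order, $\chi$ cannot be bounded (Theorem \ref{log.tm}). Our second main result shows that it can be bounded when the null space has small, but unbounded, dimension.

On a finite set, $\|\cdot\|_{L^p}$ denotes the norm for the uniform probability measure. Let $a,b\in\{-1,1\}^k$ and $S\subset\{1,\dots,k\}$ be independent and uniform. Let $a_Sb$ be the point that agrees with $a$ on $S$ and with $b$ off $S$. For $f:\{-1,1\}^k\to\RR$, put
\begin{equation}\label{test}
(T_kf)(a,b,S)=f(a)+f(b)-f(a_Sb)-f(b_Sa).
\end{equation}
Let $Z_k$ be the space of affine functions on $\{-1,1\}^k$.

\begin{Tm}\label{cube.tm}
There is an absolute constant $c>0$ such that, for all $k$ and all $f$,
$$c\,\dist_{L^1}(f,Z_k)\le\|T_kf\|_{L^1}\le4\,\dist_{L^1}(f,Z_k).$$
\end{Tm}

Thus $\chi(T_k)\le4/c$. By Khintchine's inequality, $T_k$ satisfies \eqref{sap} with $r=2$ and $s$ proportional to $n=2^k$. On the other hand, $\lambda(T_k)\to\infty$ by Grothendieck's theorem. Letting $k\to\infty$ gives the following consequence.

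\begin{Cr}\label{banach.cr}
Let $Z\subset L^1[0,1]$ be the closed span of the Rademacher functions, so that $Z$ is isomorphic to $\ell^2$. Then $L^1/Z$ is isomorphic to a subspace of $L^1$.
\end{Cr}

Gonz\'alez and Mart\'{\i}nez-Abej\'on \cite{gm} gave results suggesting that $L^1/Z$ never embeds in $L^1$ when $Z$ is reflexive and infinite-dimensional. Corollary \ref{banach.cr} shows that it can. The closest earlier result that we know is due to Johnson, Nasseri, Schechtman and Tkocz \cite{jnst}. They used the expander matrices of \cite{bgiks} to construct a tauberian operator on $L^1$ with infinite-dimensional kernel. The new point here is that the range is closed.

Condition \eqref{chi} is a form of Wojtaszczyk's quotient property \cite{woj}, with the $\ell^1$ norm on the measurements. The effect of square preconditioners on restricted isometry is studied in \cite{ccw}. Over finite fields, local testability corresponds to $\ell^1$ embeddings of quotients \cite{gvz}, and codes with constant rate, distance and locality exist \cite{dellm,pk}. Much less is known over the reals, as discussed in \cite{bhatt}. Sparse real matrices with well-spread null spaces appear in \cite{bgiks,glr,gmm}, but these results give no bound such as (i).

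The construction in Theorem \ref{main.tm} follows a plan from coding theory. We test a tensor product as in \cite{bss,vid}, and then amplify its distance with an expander as in \cite{ael,kmrs}. Tensor products of Euclidean sections were used in \cite{is}. The identity \eqref{test} is of the kind used in direct sum testing \cite{dg}. The proofs for the Hamming metric rest on the fact that an error with small support is small. This has no counterpart in $\ell^1$, where errors occur at all magnitudes, so different arguments are needed.

The paper is organized as follows. Section \ref{inverse.section} relates $\chi$ to signal recovery and gives the two lower bounds. Section \ref{tensor.section} states the two tools behind Theorem \ref{main.tm}. All proofs are collected in the appendix.

\section{Noise amplification and generalized inverses}\label{inverse.section}

Recall that $A$ has the null space property of order $s$ with constant $\gamma$ if $\|h_s\|_1\le\gamma\sigma_s(h)$ for all $h\in N(A)$. By H\"older's inequality, this follows from \eqref{sap} with $\gamma=\beta$. The next theorem is the standard use of a quotient property, see \cite{woj} and \cite[Chapter 11]{fr}. It does not assume that $\|e\|_1\le\epsilon$.

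\begin{Tm}\label{blind.tm}
Let $\|A\|=1$, and let $A$ have the null space property of order $s$ with $\gamma<1$. Whenever \eqref{bp} is feasible, each of its solutions $x^*$ satisfies
$$\|x^*-x\|_1\le\frac{2(1+\gamma)}{1-\gamma}\,\sigma_s(x)+\frac{3+\gamma}{1-\gamma}\,\chi(A)\,(\epsilon+\|e\|_1).$$
Conversely, if $\|x^*-x\|_1\le C_1\sigma_s(x)+C_2(\epsilon+\|e\|_1)$ holds in all feasible cases, then $\chi(A)\le C_2$.
\end{Tm}

One may take $\epsilon=\min_y\|Ay-z\|_1$, which is determined by the data and is at most $\|e\|_1$. For the matrices of Theorem \ref{main.tm}, this gives the error bound $O(\sigma_s(x)+n^{o(1)}\|e\|_1)$ with no estimate of the noise.

The next theorem answers Sun's question for linear inverses when $r>1$. A similar count limits the verifiable recovery conditions of \cite{jn}.

\begin{Tm}\label{linear.tm}
Let $A$ have rank at most $n/2$ and satisfy \eqref{sap}. Then every matrix $B$ with $N(B)=N(A)$ satisfies
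$$\lambda(B)\ge\frac{s^{1-1/r}}{2\beta}-1 .$$
\end{Tm}

A weaker obstruction survives for any number of dependent rows.

\begin{Tm}\label{log.tm}
There is an absolute constant $c>0$ with the following property. If $A$ has rank at most $n/2$ and satisfies \eqref{sap} with $r=2$, then every matrix $B$ with $N(B)=N(A)$ satisfies
$$\chi(B)\ge\frac{c}{1+\beta}\sqrt{\frac sn}\;\log n .$$
\end{Tm}

\begin{re}{\rm
Fix $\beta<1$ and $r=2$, and minimize $\chi(A)\sqrt{n/s}$ over all matrices of rank at most $n/2$ that satisfy \eqref{sap}. With independent rows, the minimum is at least a constant multiple of $\sqrt n$. With dependent rows, it lies between $c\log n$ and $\exp(C\sqrt{\log n\log\log n})$.
}\end{re}

\begin{re}{\rm
The quotient $L^1/Z$ in Corollary \ref{banach.cr} satisfies Grothendieck's theorem, by the theorem of Kisliakov and Pisier \cite{pisier}. It is not an $\mathcal L_1$-space, since otherwise Lindenstrauss's lifting principle would make $Z$ complemented in $L^1$. Hence $L^1$ has a subspace that satisfies Grothendieck's theorem and is not an $\mathcal L_1$-space.
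}\end{re}

\section{Tensor products and sparse approximation property}\label{tensor.section}

A subspace $K\subset\RR^\Omega$ has {\em distortion at most $\Delta$} if $\|v\|_{L^2}\le\Delta\|v\|_{L^1}$ for all $v\in K$. By Minkowski's integral inequality, the distortion of a tensor product is at most the product of the distortions of its factors.

The first tool is a test for products of three factors. Its constant does not depend on the dimensions.

\begin{Tm}\label{three.tm}
Let $K_j\subset\RR^{\Omega_j}$, $j=1,2,3$, have distortion at most $\Delta$. Let $U_j$ be obtained from $K_1\otimes K_2\otimes K_3$ by replacing $K_j$ with $\RR^{\Omega_j}$. Then, for all $x\in\RR^{\Omega_1\times\Omega_2\times\Omega_3}$,
$$\dist_{L^1}(x,K_1\otimes K_2\otimes K_3)\le5\Delta^2\sum_{j=1}^3\dist_{L^1}(x,U_j).$$
\end{Tm}

Write $[d]=\{1,\dots,d\}$.

\begin{Cr}\label{many.cr}
Let $K_1,\dots,K_t\subset\RR^d$ have distortion at most $\Delta_0$. Let $V_i\subset\RR^{[d]^t}$ consist of the arrays whose lines in direction $i$ all lie in $K_i$. Then, for all $x$,
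$$\dist_1(x,K_1\otimes\cdots\otimes K_t)\le2d\,(2\Delta_0)^{4t}\max_i\dist_1(x,V_i).$$
\end{Cr}

The distortion of such a product grows exponentially with $t$. The second tool restores a constant bound for any exponent below $2$, using only a local encoding.

\begin{Tm}\label{amplify.tm}
Let $1<r<2$, $p=(r+2)/2$, $0<\eta\le1/2$ and $\Delta_1\ge1$. There is a constant $C=C(r,\eta,\Delta_1)$ with the following property. Let $W$ be a finite set, and let $K\subset\RR^{W\times[d]}$ have distortion at most $\Delta$, where
\begin{equation}\label{degree}
d\ge4\,(4\Delta^p)^{4/(2-p)} .
\end{equation}
Assume that $\|y(w,\cdot)\|_{L^2}\le\Delta_1\|y(w,\cdot)\|_{L^1}$ for all $y\in K$ and $w\in W$. Put $d'=\lfloor(1+\eta)d\rfloor$.

Then there is a matrix $\cE$ which, after a permutation of its columns, is block diagonal with $|W|$ blocks of size $d'\times d$, and which satisfies
\begin{align}
&\|y\|_1\le\|\cE y\|_1\le Cd\,\|y\|_1&&\text{for all }y\in\RR^{W\times[d]},\label{enc1}\\
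&\|z\|_{L^r}\le C\|z\|_{L^1},\qquad\|z\|_{L^2}\le Cd\Delta\|z\|_{L^1}&&\text{for all }z\in\cE K.\label{enc2}
\end{align}
\end{Tm}

\begin{re}{\rm
The proof of Theorem \ref{three.tm} finds a change of density under which an error that is small in $L^1$ becomes small in $L^2$. The density is a product of functions of single variables, so the weighted orthogonal projections respect the tensor structure. It depends on the error, so the resulting correction is nonlinear. Theorem \ref{linear.tm} shows that it has to be.
}\end{re}

\section{Conclusions and final remarks}

For compressive matrices with exponent $r>1$, no preconditioner makes the generalized inverse small. Its nonlinear counterpart can be made subpolynomial by using dependent measurements, while keeping any prescribed proportion of rows and proportional sparsity. For the affine functions on the cube it is bounded, and this yields a quotient of $L^1$ by a Hilbertian subspace that embeds in $L^1$.

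Several points remain open. The matrices of Theorem \ref{main.tm} are not explicit, because their components of size $n^{o(1)}$ come from existence theorems. The matrices of Theorem \ref{cube.tm} are explicit but not compressive. We have not closed the gap between $\log n$ and $L$ for exponent $2$. For exponents below $2$, we do not know whether $\chi$ can be bounded when $m\le n/2$ and $s$ is proportional to $n$.

\appendix

We use the following elementary bounds. If $H$ has $d$ columns and orthonormal rows, then $\|H\|$, $\|H^{\mathsf T}\|$ and $\|H^{\mathsf T}H\|$ are all at most $\sqrt d$.

\subsection{Proof of Theorem \ref{main.tm}}

We construct a matrix with at most $4\eta n$ rows. Replacing $\eta$ by $\eta/4$ then gives the theorem. Constants may depend on $r,\eta,\beta$, and $n$ is large.

{\em Parameters.} By the theorem of Kashin and Garnaev--Gluskin \cite{kashin,gg}, there is an absolute constant $C_0\ge1$ with the following property. For $0<\theta<1$ and $d\ge1/\theta$, the space $\RR^d$ has a subspace of codimension at most $\theta d$ and distortion at most $C_0/\theta$. Put
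$$p=\frac{r+2}2,\qquad\kappa=\frac{\sqrt{2-p}}4,\qquad t=\Big\lfloor\kappa\sqrt{\frac{\log n}{\log\log n}}\Big\rfloor,\qquad\Delta_0=\frac{C_0t}\eta,\qquad\Delta=\Delta_0^t .$$
Let $d$ be the largest integer such that $n_0:=d^{t-1}d'\le n$, where $d'=\lfloor(1+\eta)d\rfloor$. Then
$$\log d=(\kappa^{-1}+o(1))\sqrt{\log n\log\log n},\qquad\log\Delta\le\kappa\sqrt{\log n\log\log n}.$$
Since $\kappa^{-2}=16/(2-p)$ and $4p<8$, condition \eqref{degree} holds. In particular $\Delta\le d$. Also $n_0=(1-o(1))n$, because $t/d\to0$.

{\em The tensor product.} Choose $K_1,\dots,K_{t-1}\subset\RR^d$ with $\theta=\eta/t$, and choose $K_t$ with $\theta=\eta$. Then $K=K_1\otimes\cdots\otimes K_t$ has distortion at most $\Delta$.

Let the rows of $H_i$ be an orthonormal basis of $K_i^\perp$. Let $A_0$ be the matrix that applies $H_i$ to every line in direction $i$, for every $i$. It has at most $2\eta d^t$ rows, $N(A_0)=K$, and $\|A_0\|\le t\sqrt d$. Projecting each line orthogonally gives $\dist_1(y,V_i)\le\sqrt d\,\|A_0y\|_1$. Since $(2\Delta_0)^{4t}\le\Delta^8\le d^8$, Corollary \ref{many.cr} gives
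\begin{equation}\label{A0}
\dist_1(y,K)\le d^{10}\|A_0y\|_1\quad\text{for all }y.
\end{equation}

{\em The matrix.} Apply Theorem \ref{amplify.tm} with $W=[d]^{t-1}$ and $\Delta_1=C_0/\eta$ to obtain $\cE$. Let $\cE^+$ be its Moore--Penrose inverse. Let the rows of $Q$ be an orthonormal basis of the orthogonal complement of the range of $\cE$, chosen block by block. Then
$$z=\cE\cE^+z+Q^{\mathsf T}Qz\quad\text{for all }z\in\RR^{n_0}.$$
By \eqref{enc1}, $\|\cE^+\|\le\|\cE\cE^+\|\le\sqrt{d'}$.

For $x=(z,v)\in\RR^{n_0}\times\RR^{n-n_0}$, put
$$\tilde Ax=(A_0\cE^+z,\ Qz,\ v),\qquad A=\tilde A/\|\tilde A\| .$$
This matrix has at most $3\eta d^t+n-n_0\le4\eta n$ rows, and at most $2d^2$ nonzero entries in each row and column. Its null space is $\cE K\times\{0\}$, and $\|\tilde A\|\le d^2$. By \eqref{enc1} and \eqref{A0},
$$\dist_1(x,N(A))\le\|v\|_1+\sqrt{d'}\,\|Qz\|_1+Cd\,\dist_1(\cE^+z,K)\le d^{12}\|\tilde Ax\|_1 .$$
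Hence $\chi(A)\le d^{14}$. This proves (i), with $L\ge d^{14}$.

{\em The sparse approximation property.} By \eqref{enc2}, every $h\in N(A)$ satisfies
$$\|h\|_r\le2Cn^{1/r-1}\|h\|_1,\qquad\|h\|_2\le2Cd^2n^{-1/2}\|h\|_1 .$$
Let $\rho$ be $r$ or $2$. Take $\alpha$ small, and let $s$ be in the corresponding range of (ii). Then
$$\|h\|_\rho\le\frac\beta{1+\beta}\,s^{1/\rho-1}\|h\|_1 .$$
Since $\|h\|_1\le\sigma_s(h)+s^{1-1/\rho}\|h\|_\rho$, it follows that $\|h\|_\rho\le\beta s^{1/\rho-1}\sigma_s(h)$.

Write an arbitrary $x$ as $h+g$, with $h\in N(A)$ and $\|g\|_1\le L\|Ax\|_1$. Then
$$\|x_s\|_\rho\le\|g\|_1+\beta s^{1/\rho-1}\big(\sigma_s(x)+\|g\|_1\big)\le2L\|Ax\|_1+\beta s^{1/\rho-1}\sigma_s(x).$$
This proves (ii). Statement (iii) follows from Theorem \ref{linear.tm} with exponent $2$ and $s=\lfloor n/L\rfloor$.

\subsection{Proof of Theorem \ref{cube.tm} and Corollary \ref{banach.cr}}

Write $T=T_k$. The four points in \eqref{test} are uniformly distributed, and $T$ annihilates $Z_k$. This gives the upper bound.

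{\em An $L^2$ estimate.} Let $w_I(a)=\prod_{i\in I}a_i$. For fixed $S$,
$$Tw_I=w_I(a)+w_I(b)-w_{I\cap S}(a)w_{I\setminus S}(b)-w_{I\setminus S}(a)w_{I\cap S}(b).$$
These functions of $(a,b)$ are orthogonal for distinct $I$. If $I$ meets both $S$ and its complement, the four monomials are distinct and the squared norm is $4$. When $|I|\ge2$, this happens with probability at least $1/2$. Therefore
\begin{equation}\label{gap}
\|Tg\|_{L^2}^2\ge2\,\dist_{L^2}(g,Z_k)^2\quad\text{for all }g.
\end{equation}

{\em A tail estimate.} After subtracting an element of $Z_k$ and rescaling, we may assume that $\|f\|_{L^1}=\dist_{L^1}(f,Z_k)=1$. Put
$$\delta=\|Tf\|_{L^1},\qquad\mu(u)=\PP(|f|>u),\qquad\nu(u)=\PP(|Tf|>u).$$
We use the small-set expansion theorem \cite[Chapter 9]{od}: if $a,a'$ are $\rho$-correlated uniform points and $U$ has measure $\mu$, then $\PP(a\in U,\ a'\in U)\le\mu^{2/(1+\rho)}$. The points $a_Sb$ and $b_Sa$ are $1/2$-correlated with $a$, and $b$ is independent of $a$.

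If $|f(a)|>4u$, then either $|Tf|>u$, or $|f|>u$ at one of the other three points. Hence
$$\mu(4u)\le\nu(u)+3\mu(u)^{4/3}.$$
Let $u_0=192^3$. For $u\ge u_0$, Markov's inequality gives $3\mu(u)^{1/3}\le1/64$. Put
$$\tau(M)=\EE(|f|-M)_+=\int_M^\infty\mu(u)\,du .$$
Integrating over $u\ge M\ge u_0$, we obtain $\tau(4M)\le4\delta+\tau(M)/16$. Since $\tau(u_0)\le1$, it follows that
\begin{equation}\label{tail}
\tau(4^ju_0)\le16^{-j}+5\delta\quad\text{for all }j\ge0 .
\end{equation}

{\em Truncation.} Let $M=4^ju_0$, and let $g$ be $f$ truncated to the interval $[-M,M]$. Then $\|f-g\|_{L^1}=\tau(M)$, and by \eqref{tail},
$$\|Tg\|_{L^2}^2\le\|Tg\|_{L^\infty}\|Tg\|_{L^1}\le4M(\delta+4\tau(M))\le4M(21\delta+4\cdot16^{-j}).$$
Together with \eqref{gap}, this gives
$$1\le\tau(M)+\dist_{L^2}(g,Z_k)\le16^{-j}+5\delta+\big(42\cdot4^ju_0\,\delta+8u_0\,4^{-j}\big)^{1/2}.$$
Fix $j$ so that $8u_04^{-j}\le1/4$. The inequality then forces $\delta\ge c$ for an absolute constant $c>0$. This proves the theorem.

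{\em The corollary.} Identify $L^1[0,1]$ with $L^1(\{-1,1\}^{\mathbb N})$. Define $T$ by \eqref{test}, with $S$ a uniformly random subset of $\mathbb N$. The operator $Jf=(Tf,\EE f)$ maps $L^1$ boundedly into $L^1\oplus_1\RR$, which embeds in $L^1$. It vanishes on $Z$.

Suppose that $f$ depends on only $k$ coordinates. Write $f=c_0+z+g$, with $c_0$ constant, $z\in Z$ and $\|g\|_{L^1}\le\|Tf\|_{L^1}/c$. Then $|c_0|\le|\EE f|+\|g\|_{L^1}$, so
$$\dist_{L^1}(f,Z)\le\frac2c\,\|Tf\|_{L^1}+|\EE f| .$$
By density, this holds for all $f\in L^1$. Thus $J$ induces an isomorphic embedding of $L^1/Z$.

\subsection{Proof of Theorem \ref{blind.tm}}

We have $\|A(x^*-x)\|_1\le\epsilon+\|e\|_1$. So there is a vector $g$ with $Ag=A(x^*-x)$ and $\|g\|_1\le\chi(A)(\epsilon+\|e\|_1)$. The vector $x'=x+g$ is feasible for \eqref{bp}. Hence $\|x^*\|_1\le\|x'\|_1$, and $h=x^*-x'$ lies in $N(A)$.

Let $I$ be the set of indices of $s$ largest entries of $x'$. Then
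$$\|h_{I^c}\|_1\le\|h_I\|_1+2\sigma_s(x'),\qquad\|h_I\|_1\le\gamma\|h_{I^c}\|_1 .$$
Therefore $\|h\|_1\le2(1+\gamma)(1-\gamma)^{-1}\sigma_s(x')$. The estimate follows from $\sigma_s(x')\le\sigma_s(x)+\|g\|_1$ and $x^*-x=h+g$.

For the converse, take $x=0$, $\epsilon=0$ and $e=Ay$ for an arbitrary $y$. Then $\|x^*\|_1=\dist_1(y,N(A))$.

\subsection{Proof of Theorem \ref{linear.tm}}

Suppose that $BRB=B$. Then $\Pi=I-RB$ is a projection onto $N(A)$, so its trace is at least $n/2$. Hence some column $h$ of $\Pi$ has an entry of size at least $1/2$. By \eqref{sap},
$$\tfrac12\le\|h_s\|_r\le\beta s^{1/r-1}\|h\|_1\le\beta s^{1/r-1}(1+\|R\|\,\|B\|).$$
Taking the infimum over $R$ completes the proof.

\subsection{Proof of Theorem \ref{log.tm}}

Let $K=N(A)$ and $\Delta=(1+\beta)\sqrt{n/s}$. For all $h$ we have $\|h-h_s\|_2\le\|h\|_1/\sqrt s$. Together with \eqref{sap}, this shows that $K$ has distortion at most $\Delta$. Normalize $\|B\|=1$ and write $\chi=\chi(B)$. We must show that $\Delta\chi\ge c\log n$.

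Let $b_i$ be the nonzero rows of $B$, regarded as column vectors, and put
$$M=\sum_i\frac{b_ib_i^{\mathsf T}}{\|b_i\|_1}.$$
This matrix is positive semidefinite, has null space $K$, and satisfies $\|M\|\le1$. So its eigenvalues lie in $[0,1]$. Since $\sum_i\|b_i\|_1\le n$, the Cauchy--Schwarz inequality gives $\|Bx\|_1^2\le n\,x^{\mathsf T}Mx$.

{\em Counting small eigenvalues.} Let $V\subset K^\perp$ be spanned by the eigenvectors with eigenvalues in $(0,\theta]$. An extreme point $u$ of $V\cap[-1,1]^n$ has at least $\dim V$ coordinates equal to $\pm1$. For $h\in K$ we have $\|u\|_2^2=\langle u,u-h\rangle\le\|u-h\|_1$. Hence
$$\|u\|_2^2\le\chi\|Bu\|_1\le\chi\sqrt{n\theta}\,\|u\|_2 ,$$
and therefore
\begin{equation}\label{count}
\dim V\le\chi^2n\theta .
\end{equation}

{\em Approximating the projection onto $K$.} Let $\mathsf C_k$ be the Chebyshev polynomials of the first kind. For $j\ge1$, put
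$$q(u)=\frac{1+2\sum_{k=1}^j\mathsf C_k(1-2u)}{2j+1},\qquad\text{so that}\qquad q(\sin^2\vartheta)=\frac{\sin(2j+1)\vartheta}{(2j+1)\sin\vartheta}.$$
Then $q(0)=1$, and $|q(u)|\le\min(1,1/(2j\sqrt u))$ on $(0,1]$. Since $\|I-2M\|\le3$, the three-term recurrence gives $\|\mathsf C_k(I-2M)\|\le7^k$. Hence $\|q(M)^2\|\le49^j$.

Write $q(M)^2=\Pi+F$, where $\Pi$ is the orthogonal projection onto $K$. By \eqref{count}, the Frobenius norm of $F$ satisfies
$$\|F\|_{\rm Fr}^2\le\sum_{u>0}\min\big(1,(4j^2u)^{-2}\big)\le\int_0^1\frac{\chi^2n}{4j^2\sqrt v}\,dv=\frac{\chi^2n}{2j^2},$$
where the sum runs over the positive eigenvalues of $M$, with multiplicity.

Each column $\Pi_i$ of $\Pi$ lies in $K$. With $F_i$ the corresponding column of $F$, we obtain
$$\|\Pi_i\|_2\le\Delta n^{-1/2}\|\Pi_i\|_1\le\Delta\big(49^jn^{-1/2}+\|F_i\|_2\big).$$
Take quadratic means over $i$, and choose $j=\lfloor(\ln n)/16\rfloor$, so that $49^j\le n^{1/4}$. Since $\Pi$ has trace at least $n/2$,
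$$\frac1{\sqrt2}\le\Delta n^{-1/4}+\frac{\Delta\chi}{\sqrt2\,j}.$$
Thus either $\Delta\ge n^{1/4}/3$ or $\Delta\chi\ge j/2$. As $\Delta,\chi\ge1$, the claim follows in both cases. It also holds for the bounded values of $n$ with $j=0$.

\subsection{Proof of Theorem \ref{three.tm} and Corollary \ref{many.cr}}

Denote the three variables by $a,b,c$. Let $u_j\in U_j$ be nearest to $x$ in $L^1$, and put $\delta=\sum_j\|x-u_j\|_{L^1}$. If $\delta=0$ there is nothing to prove, so assume that $\delta>0$. Put
$$f=u_1-u_3,\qquad g=u_3-u_2,\qquad e=f+g=u_1-u_2 .$$
Then $\|f\|_{L^1}\le\delta$ and $\|g\|_{L^1}\le\delta$. The $b$-lines of $f$ lie in $K_2$, the $a$-lines of $g$ lie in $K_1$, and the $c$-lines of $e$ lie in $K_3$.

Put $F(a,b)=\EE_c|f|$ and $G(a,b)=\EE_c|g|$. The distortion bound for $K_3$ gives
\begin{equation}\label{lines}
\|e(a,b,\cdot)\|_{L^2}\le\Delta\big(F(a,b)+G(a,b)\big).
\end{equation}
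Put $\varphi(a)=\EE_{b,c}|f|$ and $\psi(b)=\EE_{a,c}|g|$. Minkowski's inequality and the distortion bounds for $K_2$ and $K_1$ give
\begin{equation}\label{planes}
\|F(a,\cdot)\|_{L^2}\le\EE_c\|f(a,\cdot,c)\|_{L^2}\le\Delta\varphi(a),\qquad\|G(\cdot,b)\|_{L^2}\le\Delta\psi(b).
\end{equation}

Define the weights $\omega_1=1+\varphi/\delta$ and $\omega_2=1+\psi/\delta$. Both are at least $1$ and have mean at most $2$. Consider the Hilbert norm
$$\|y\|_\omega^2=\EE\,\frac{y(a,b,c)^2}{\omega_1(a)\omega_2(b)} .$$
By \eqref{planes},
$$\|F\|_\omega^2\le\Delta^2\,\EE(\varphi^2/\omega_1)\le\Delta^2\delta\,\EE\varphi\le\Delta^2\delta^2 ,$$
and the same bound holds for $G$. Hence \eqref{lines} gives $\|e\|_\omega\le2\Delta^2\delta$.

Let $P$ be the orthogonal projection onto $K_1$ in $L^2(\Omega_1)$ with weight $1/\omega_1$, acting in the variable $a$. Because the weight in $\|\cdot\|_\omega$ is a product, $I-P$ is a contraction for this norm. Moreover, $Pu_1\in K_1\otimes K_2\otimes K_3$ and $Pu_2=u_2$. Thus $u_1-Pu_1=(I-P)e$, and the Cauchy--Schwarz inequality gives
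$$\|u_1-Pu_1\|_{L^1}\le(\EE\,\omega_1\omega_2)^{1/2}\|(I-P)e\|_\omega\le4\Delta^2\delta .$$
Therefore $\|x-Pu_1\|_{L^1}\le5\Delta^2\delta$, which proves the theorem.

For the corollary, put $V_I=\bigcap_{i\in I}V_i$ and $\delta=\max_i\dist_1(x,V_i)$. We show by induction on $k=|I|$ that
$$\dist_1(x,V_I)\le2d\,(2\Delta_0)^{4k}\delta .$$
The case $k=1$ is trivial. For $I=\{i,j\}$, let $P_i$ and $P_j$ be the orthogonal projections onto $V_i$ and $V_j$. They commute, and
$$\|x-P_iP_jx\|_1\le\|(I-P_i)x\|_1+\sqrt d\,\|(I-P_j)x\|_1\le(\sqrt d+d)\delta .$$

For $k\ge3$, split $I$ into three sets $I_1,I_2,I_3$, each of size $\lfloor k/3\rfloor$ or $\lceil k/3\rceil$. Fix the coordinates outside $I$, and apply Theorem \ref{three.tm} to the three spaces $\bigotimes_{i\in I_l}K_i$. Summing over the fixed coordinates gives
$$\dist_1(x,V_I)\le15\,\Delta_0^{2\lceil k/3\rceil}\max_l\dist_1(x,V_{I\setminus I_l}).$$
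We have $15\Delta_0^{2\lceil k/3\rceil}\le(2\Delta_0)^{4\lfloor k/3\rfloor}$ and $|I\setminus I_l|\le k-\lfloor k/3\rfloor$. This completes the induction.

\subsection{Proof of Theorem \ref{amplify.tm}}

We use three published results.
\begin{itemize}
\item[(a)] (Johnson and Schechtman \cite{js}.) For $1<p<2$ and $\eta>0$, the space $\ell^p_d$ embeds into $\ell^1_k$, for some $k\le(1+\eta/2)d$, with distortion depending only on $p$ and $\eta$.
\item[(b)] (Maurey's factorization theorem \cite{maurey}; see \cite[Chapter 7]{ak}.) Let $1<r<p\le2$ and $J:\ell^p_d\to\ell^1_k$. There is a probability vector $(g_i)$ such that $(Jv)_i=0$ whenever $g_i=0$, and
$$\sum_{i:\,g_i>0}|(Jv)_i|^rg_i^{1-r}\le C(p,r)^r\,\|J\|_{p\to1}^r\,\|v\|_p^r\quad\text{for all }v.$$
\item[(c)] (Marcus, Spielman and Srivastava \cite{mss}.) For every $d\ge3$, there is a $d$-regular bipartite multigraph with any prescribed number of vertices on each side, whose nontrivial singular values are at most $2\sqrt{d-1}$.
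\end{itemize}

{\em The local encoder.} Take $J$ from (a), normalized so that $\|v\|_p\le\|Jv\|_1$, and take $(g_i)$ from (b). Replace the coordinate $(Jv)_i$ by $n_i=\lfloor\eta dg_i/2\rfloor+1$ copies of $(Jv)_i/n_i$. This produces at most $d'$ coordinates, and we add zero coordinates to reach exactly $d'$.

The $\ell^1$ norm is unchanged. Since $n_i\ge\eta dg_i/2$, the new $\ell^r$ norm is at most $C'd^{1/r-1}\|v\|_p$, where $C'$ depends only on $r$ and $\eta$. Multiplying by $d'd^{-1/p}$, we obtain $E:\RR^d\to\RR^{d'}$ with
\begin{equation}\label{inner}
\|v\|_{L^p}\le\|Ev\|_{L^1}\le\|Ev\|_{L^r}\le C_1\|v\|_{L^p},\qquad C_1=C_1(r,\eta).
\end{equation}

{\em The global encoder.} Identify $W\times[d]$ with the edges of a graph from (c), in such a way that $\{w\}\times[d]$ is the set of edges at the left vertex $w$. For a right vertex $u$, let $y_u\in\RR^d$ list the values of $y$ on the edges at $u$. Define $\cE y=(Ey_u)_u$. Then \eqref{enc1} follows from \eqref{inner}.

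{\em Equalization of the blocks.} Let $0\ne y\in K$ and $z=\cE y$. Put
$$\varphi(u)=\|y_u\|_{L^p},\qquad\psi(w)=\|y(w,\cdot)\|_{L^2}.$$
Then $\|\varphi\|_{L^p}=\|y\|_{L^p}$. The hypotheses on $K$ give
$$\|\psi\|_{L^p}\le\Delta_1\|y\|_{L^p},\qquad\|\psi\|_{L^2}\le\Delta\|y\|_{L^p}.$$

Define $\mu>0$ by $\Delta_1^p\mu^{1-p/2}=1/4$, and let $U=\{u:\varphi(u)>\|\varphi\|_{L^1}/\mu\}$. By Markov's inequality, $U$ has density at most $\mu$. Let $h(w)$ be the fraction of the edges at $w$ that end in $U$. By (c), $h\le\mu+|h_0|$ for a function $h_0$ with $\|h_0\|_{L^2}\le2/\sqrt d$.

Apply H\"older's inequality, first on the edges at each $w$ and then over $w$. This gives
\begin{align*}
\EE_u\,\varphi^p\mathbf 1_U&\le\EE_w\,\psi^ph^{1-p/2}\le\mu^{1-p/2}\|\psi\|_{L^p}^p+\|\psi\|_{L^2}^p\|h_0\|_{L^1}^{1-p/2}\\
&\le\Big(\tfrac14+\Delta^p(2/\sqrt d)^{1-p/2}\Big)\|\varphi\|_{L^p}^p\le\tfrac12\|\varphi\|_{L^p}^p ,
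\end{align*}
where the last step uses \eqref{degree}. Outside $U$ we have $\varphi\le\|\varphi\|_{L^1}/\mu$. Hence $\|\varphi\|_{L^p}\le2\|\varphi\|_{L^1}/\mu$. By \eqref{inner},
$$\|z\|_{L^r}\le C_1\|\varphi\|_{L^r}\le C_1\|\varphi\|_{L^p}\le\frac{2C_1}\mu\|\varphi\|_{L^1}\le\frac{2C_1}\mu\|z\|_{L^1}.$$

Finally, $\|Ey_u\|_{L^2}\le d'\|Ey_u\|_{L^1}\le C_1d'\|y_u\|_{L^2}$ for each $u$. Therefore
$$\|z\|_{L^2}\le C_1d'\|y\|_{L^2}\le C_1d'\Delta\|y\|_{L^1}\le C_1d'\Delta\|\varphi\|_{L^1}\le C_1d'\Delta\|z\|_{L^1}.$$
This proves \eqref{enc2}.

\end{document}
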